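# A Short Proof of the Fluid Approximation Guarantees for Weakly Coupled Counting Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

D'Aeth et al. (2021) schedule the hospital care of an entire country through a single linear program. Their main result certifies that a rounded and a randomized implementation of its solution are nearly optimal and nearly feasible. We give a short, self-contained proof of this result. Instead of propagating errors from one period to the next, we follow a forecast of one future patient count. A telescoping identity for this forecast yields both the expected and the high-probability guarantees for the rounded policy. We retain the original policies and confidence levels, and we replace a factor that is exponential in the time horizon with one that is at most linear.

**Keywords:** Weakly Coupled Counting Dynamic Programs, Fluid Approximation, Rounding, Martingales.

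## 1 Introduction

When the demand for hospital care outstrips the supply of beds and staff, a health system must decide whom to treat first. D'Aeth et al. (2021) describe each patient by a dynamic program (DP), collect similar patients into groups, and link the groups through resource constraints. They then replace this intractable model with a fluid linear program (LP).

This step is justified by their main result, which they state in five parts. The LP bounds the optimal reward from above (their Theorem 1). A rounded version of its solution nearly attains this bound and nearly respects the resource constraints (Theorems 2 and 3), and so does a randomized version (Theorems 4 and 5). Our numbering and comparisons refer to their 2021 preprint.

The difficult case is the rounded policy, under which the patients do not evolve independently. The original proof treats it with two inductions over time, each of which alternates between errors in the states and errors in the actions. The first induction controls expectations. The second conditions on the previous actions being close to the LP solution, applies Hoeffding's inequality, and compounds the failure probabilities.

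In this paper, we dispense with both inductions. We fix a period and a state, and we forecast how many patients will be there if everybody follows the action frequencies of the LP from now on. The forecast starts at the LP value and ends at the true count. In between, it changes only through centered noise and rounding errors. Neither is amplified, since each patient enters the forecast through a probability. This viewpoint has three benefits.

*(i)* One identity gives all the guarantees for the rounded policy. No recursion for the errors is solved, and no event is carried from period to period.

*(ii)* The proofs of all five statements need only one outside result, the Azuma–Hoeffding inequality.

*(iii)* The error bound for period $t$ improves from exponential to at most linear growth in $t$.

We now place the argument in the literature. Relaxations of weakly coupled DPs are studied by Hawkins (2003) and Adelman and Mersereau (2008). Finite-horizon guarantees for LP-based policies are given by Gast et al. (2021), Zhang and Frazier (2021), Brown and Zhang (2025) and Fu et al. (2026). These papers concern policies that meet the resource constraints exactly, and their guarantees differ from those considered here. The closest analysis is that of Gast et al. (2021), who streamline the conditioning by fixing one good event in advance. They also propagate errors forward by induction, and they note that their constant grows exponentially in time.

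Several of our ingredients are known. Proving the relaxation bound by taking expectations is standard (see, *e.g.*, Gast et al. 2021, Section 2.2), and it avoids the two backward inductions of the original proof. Our exchange argument for the rounding error and our treatment of the randomized policy are condensed from D'Aeth et al. (2021); see also de Nijs et al. (2017). Telescoping sums of rounding errors weighted by transition probabilities come from load balancing (Rabani et al., 1998; Sauerwald and Sun, 2012). Related decompositions are used for particle systems (Del Moral, 2004) and for comparing policies (Kakade and Langford, 2002). Our contribution is to show that this device replaces the error analysis of the rounded policy.

Section 2 recalls the model, Section 3 states the guarantees, and Section 4 offers two extensions that the main proof does not use. The appendix contains the proofs.

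**Notation.** For functions $f,g$ on a finite set, we write $\langle f,g\rangle=\sum_x f(x)g(x)$, $\|f\|_1=\sum_x|f(x)|$ and $\|f\|_\infty=\max_x|f(x)|$. Random quantities carry a tilde. Distributions are row vectors, and an empty matrix product is the identity.

## 2 Weakly Coupled Counting Dynamic Programs

We consider periods $t\in\mathcal T=\{1,\dots,T\}$, finitely many groups $j\in\mathcal J$ and finitely many resources $l\in\mathcal L$.

**Definition 1** (Weakly Coupled Counting DP). *Group $j$ consists of $n_j\ge1$ patients with a finite state space $\mathcal S_j$, a finite action space $\mathcal A_j$ and nonempty sets $\mathcal A_{jt}(s)\subseteq\mathcal A_j$ of admissible actions. All initial states are independent, with distribution $q_j$ in group $j$. A patient of group $j$ who is in state $s$ and receives action $a$ in period $t$ earns $r_{jt}(s,a)$, consumes $c_{tlj}(s,a)$ units of resource $l$, and moves to state $s'$ with probability $p_{jt}(s'\,|\,s,a)$. Given all states and actions up to period $t$, the patients move independently.*

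A *policy* assigns an admissible action to every patient in every period. It may randomize and depend on the history. Let $\tilde\sigma_{tj}(s)$ count the patients of group $j$ who are in state $s$ in period $t$, and let $\tilde\alpha_{tj}(s,a)$ count those among them who receive action $a$. These counts follow the multinomial laws by which D'Aeth et al. (2021) define the model.

The total reward is $\tilde\theta=\sum_{t,j}\langle r_{jt},\tilde\alpha_{tj}\rangle$. A policy is *feasible* if, almost surely,

$$\sum_{j}\langle c_{tlj},\tilde\alpha_{tj}\rangle\le b_{tl}\qquad\forall t\in\mathcal T,\ \forall l\in\mathcal L.$$

We denote by $\theta^{\mathrm{DP}}$ the supremum of $\mathbb E[\tilde\theta]$ over the feasible policies. These include the deterministic, count-based policies of the original paper, so our benchmark is at least as demanding.

## 3 Fluid Approximation

Section 3.1 introduces the fluid LP, and Section 3.2 converts its solution into policies.

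### 3.1 Linear Programming Formulation

The *fluid LP* is

$$
\begin{aligned}
\underset{\sigma,\,\pi\,\ge\,0}{\text{maximize}}\quad&\sum_{t,j}\langle r_{jt},\pi_{tj}\rangle\\
\text{subject to}\quad&\sigma_{1j}(s)=n_j\,q_j(s)&&\forall j,\,s\\
&\sigma_{t+1,j}(s')=\sum_{s,a}p_{jt}(s'\,|\,s,a)\,\pi_{tj}(s,a)&&\forall j,\,s',\ \forall t<T\\
&\sum_j\langle c_{tlj},\pi_{tj}\rangle\le b_{tl}&&\forall t,\,l\\
&\sum_a\pi_{tj}(s,a)=\sigma_{tj}(s)&&\forall t,\,j,\,s\\
&\pi_{tj}(s,a)=0&&\forall t,\,j,\,s,\ \forall a\notin\mathcal A_{jt}(s).
\end{aligned}\tag{1}
$$

**Theorem 1** (Relaxation). *The optimal value $\theta^{\mathrm{LP}}$ of* (1) *satisfies $\theta^{\mathrm{LP}}\ge\theta^{\mathrm{DP}}$.*

From now on, fix an optimal solution $(\sigma^{\mathrm{LP}},\pi^{\mathrm{LP}})$ to (1). Define its action frequencies and the transition matrices that they induce by

$$\mu_{tj}(a\,|\,s)=\frac{\pi^{\mathrm{LP}}_{tj}(s,a)}{\sigma^{\mathrm{LP}}_{tj}(s)},\qquad P_{tj}(s,s')=\sum_a\mu_{tj}(a\,|\,s)\,p_{jt}(s'\,|\,s,a).$$

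If $\sigma^{\mathrm{LP}}_{tj}(s)=0$, we let $\mu_{tj}(\cdot\,|\,s)$ be any distribution on $\mathcal A_{jt}(s)$. The original paper sets $0/0=0$ instead; the appendix confirms that this makes no difference. The constraints of (1) now give

$$\pi^{\mathrm{LP}}_{tj}(s,a)=\mu_{tj}(a\,|\,s)\,\sigma^{\mathrm{LP}}_{tj}(s)\qquad\text{and}\qquad\sigma^{\mathrm{LP}}_{tj}=n_j\,q_jP_{1j}\cdots P_{t-1,j}.\tag{2}$$

### 3.2 Approximation Guarantees

For suitable tolerances $\delta_{tj}$, both policies will satisfy

$$
\begin{aligned}
\tilde\theta&\ \ge\ \theta^{\mathrm{DP}}-\sum_{t,j}\delta_{tj}\,\|r_{jt}\|_1,\\
\sum_j\langle c_{tlj},\tilde\alpha_{tj}\rangle&\ \le\ b_{tl}+\sum_j\delta_{tj}\,\|c_{tlj}\|_1\qquad\forall t\in\mathcal T,\ \forall l\in\mathcal L
\end{aligned}\tag{3}
$$

with high probability. The original statements contain plain sums of rewards and consumptions in place of the norms. The two forms agree for nonnegative data, which the original proofs tacitly assume. For signed data the absolute values are necessary: if $r\equiv-1$, then all policies earn the same reward, and plain sums would promise more than that.

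As in the original paper, we set

$$\epsilon=\max_j\sqrt{\frac{\log n_j}{2n_j}}\qquad\text{and}\qquad\overline p_j=\max_{t,s'}\sum_{s,a}p_{jt}(s'\,|\,s,a).$$

#### 3.2.1 Deterministic Rounded Policies

Define the *rounding errors*

$$\tilde\rho_{tj}(s,a)=\tilde\alpha_{tj}(s,a)-\mu_{tj}(a\,|\,s)\,\tilde\sigma_{tj}(s).$$

In each period $t$, a *rounded policy* assigns admissible actions so as to minimize $\sum_j\|\tilde\rho_{tj}\|_1$. Ties may be broken arbitrarily.

**Observation 1.** *Every rounded policy satisfies $\|\tilde\rho_{tj}\|_\infty<1$ for all $t$ and $j$.*

We measure the accumulated effect of these errors by

$$\kappa_{tj}=\sum_{k=0}^{t-1}\min\big\{\overline p_j^{\,k},\ |\mathcal S_j||\mathcal A_j|\big\}\ \le\ t\,|\mathcal S_j||\mathcal A_j|.$$

**Theorem 2** (Rounded Policy). *Every rounded policy satisfies*

$$\mathbb E[\tilde\theta]\ \ge\ \theta^{\mathrm{DP}}-\sum_{t,j}\kappa_{tj}\,\|r_{jt}\|_1.$$

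*Moreover, with probability at least $1-2T\sum_j|\mathcal S_j|/n_j$, all inequalities in* (3) *hold with $\delta_{tj}=\kappa_{tj}+\sqrt t\,\epsilon n_j$.*

Theorems 2 and 3 of D'Aeth et al. (2021) are the following special case.

**Corollary 1.** *Let $\gamma_{tj}=\sum_{k=0}^{t-1}\overline p_j^{\,k}$, which equals $(\overline p_j^{\,t}-1)/(\overline p_j-1)$ if $\overline p_j\neq1$. Theorem 2 holds with $\gamma_{tj}$ in place of $\kappa_{tj}$ and with $\delta_{tj}=(1+\epsilon n_j)\,\gamma_{tj}$.*

The proof shows that $\overline p_j\ge|\mathcal A_j|$, so $\gamma_{tj}$ is exponential in $t$ whenever there are at least two actions. A linear drift away from the LP solution, on the other hand, does occur.

**Example 1** (Linear Drift). *A single group of $n\ge T$ patients starts on a waiting list. Treating a patient removes her from the list, earns a reward of $1$ and consumes three units of a resource, of which one unit is available per period. Nothing else earns or consumes anything. The LP treats $1/3$ of a patient per period. While everybody is waiting, the number of treatments to be rounded in period $t$ is $n/(3n-t+1)<1/2$. The rounded policy thus never treats anyone, and after $t$ periods its waiting list exceeds that of the LP by $t/3$.*

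#### 3.2.2 Randomized Policies

The *randomized policy* independently gives each patient of group $j$ in state $s$ an action drawn from $\mu_{tj}(\cdot\,|\,s)$. The next statement comprises Theorems 4 and 5 of D'Aeth et al. (2021).

**Theorem 3** (Randomized Policy). *The randomized policy satisfies $\mathbb E[\tilde\theta]=\theta^{\mathrm{LP}}\ge\theta^{\mathrm{DP}}$. Moreover, with probability at least $1-2T\sum_j|\mathcal S_j||\mathcal A_j|/n_j$, all inequalities in* (3) *hold with $\delta_{tj}=\epsilon n_j$.*

## 4 Extensions

**Other Rounding Rules.** The proof of Theorem 2 uses the rounded policy only through the bound $\|\tilde\rho_{tj}\|_\infty\le1$. A planner may therefore use any rule that respects this bound, even one that depends on the history of all groups.

**Horizon-Free Fluctuations.** If the sum in our forecast is replaced with a product, then the factor $\sqrt t$ disappears. The rounded policy thus achieves the tolerance of the randomized policy, up to a term that does not depend on the group sizes.

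**Proposition 1.** *The high-probability statement of Theorem 2 also holds with $\delta_{tj}=t\,|\mathcal S_j||\mathcal A_j|+\epsilon n_j$.*

## Appendix: Proofs

**Proof of Theorem 1.** Given a feasible policy, set $\sigma=\mathbb E[\tilde\sigma]$ and $\pi=\mathbb E[\tilde\alpha]$. The first two constraints of (1) follow from the initial and transition probabilities in Definition 1. The others are linear and hold for $(\tilde\sigma,\tilde\alpha)$ almost surely. Hence $(\sigma,\pi)$ is feasible in (1), and its objective value is $\mathbb E[\tilde\theta]$. □

**Proof of Observation 1.** Fix $t$, $j$ and $s$. The numbers $\rho(a)=\tilde\rho_{tj}(s,a)$ sum to zero. If $|\rho(a)|\ge1$ for some $a$, then there are actions $a^+$ and $a^-$, one of which is $a$, with $\rho(a^+)>0>\rho(a^-)$. Some patient in state $s$ receives $a^+$, and $a^-$ is admissible since $\mu_{tj}(a^-\,|\,s)>0$. Switching this patient to $a^-$ lowers $|\rho(a)|$ by $1$ and raises the other absolute error by less than $1$. This contradicts minimality. □

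**The convention for $0/0$.** Under either convention, states with $\sigma^{\mathrm{LP}}_{tj}(s)=0$ are almost surely unoccupied, so the choice of $\mu_{tj}(\cdot\,|\,s)$ there is immaterial. Indeed, every patient starts in a state of positive LP mass. In such a state she only receives actions with $\pi^{\mathrm{LP}}_{tj}(s,a)>0$. This holds by definition for the randomized policy. For a rounded policy, it follows from the exchange argument above, which involves only that state. By the second constraint of (1), her next state again has positive LP mass.

The proofs of Theorems 2 and 3 use the following textbook result (Hoeffding, 1963; Azuma, 1967; see Cesa-Bianchi and Lugosi 2006, Lemma A.7).

**Azuma–Hoeffding inequality.** *Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_N$ be $\sigma$-algebras, and let $\tilde y_1,\dots,\tilde y_N$ take values in $[0,1]$, with $\tilde y_1,\dots,\tilde y_{k-1}$ being $\mathcal G_k$-measurable for each $k$. Then, for all $x\ge0$,*

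$$\mathbb P\bigg[\Big|\sum_{k=1}^N\big(\tilde y_k-\mathbb E[\tilde y_k\,|\,\mathcal G_k]\big)\Big|>x\bigg]\le2e^{-2x^2/N}.\tag{4}$$

The core of the argument is the next lemma.

**Lemma 1.** *Under a rounded policy, the following hold for all $t\in\mathcal T$, $j\in\mathcal J$ and $z\in\mathcal S_j$.*

*(i) We have $\big|\mathbb E[\tilde\alpha_{tj}(z,a)]-\pi^{\mathrm{LP}}_{tj}(z,a)\big|\le\kappa_{tj}$ for all $a\in\mathcal A_j$.*

*(ii) With probability at least $1-2/n_j$, we have $\big|\tilde\alpha_{tj}(z,a)-\pi^{\mathrm{LP}}_{tj}(z,a)\big|\le\kappa_{tj}+\sqrt t\,\epsilon n_j$ simultaneously for all $a\in\mathcal A_j$.*

**Proof of Lemma 1.** Fix $t$, $j$ and $z$, and drop the index $j$. Let $\tilde s_{ui}$ be the state of patient $i$ in period $u$. Write $\mathbb E_u$ for the expectation given the states and actions in all groups up to period $u$, with $\mathbb E_0=\mathbb E$. Define

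$$h_u(s)=[P_u\cdots P_{t-1}](s,z)\quad(u\le t),\qquad g_u(s,a)=\sum_{s'}p_u(s'\,|\,s,a)\,h_{u+1}(s')\quad(u<t).$$

These are the probabilities of reaching $z$ in period $t$ from $s$ and from $(s,a)$, respectively, when all further actions follow $\mu$. They lie in $[0,1]$ and satisfy $h_u(s)=\sum_a\mu_u(a\,|\,s)\,g_u(s,a)$.

Consider the forecast $\tilde F_u=\sum_{i=1}^n h_u(\tilde s_{ui})=\langle\tilde\sigma_u,h_u\rangle$. By (2) and the definition of $\tilde\rho_u$, we have

$$\mathbb E_0[\tilde F_1]=\sigma^{\mathrm{LP}}_t(z),\qquad\mathbb E_u[\tilde F_{u+1}]=\langle\tilde\alpha_u,g_u\rangle=\tilde F_u+\langle\tilde\rho_u,g_u\rangle,\qquad\tilde F_t=\tilde\sigma_t(z).$$

Telescoping gives

$$\tilde\sigma_t(z)-\sigma^{\mathrm{LP}}_t(z)=\tilde M+\sum_{u=1}^{t-1}\langle\tilde\rho_u,g_u\rangle,\qquad\text{where}\quad\tilde M=\sum_{u=1}^t\big(\tilde F_u-\mathbb E_{u-1}[\tilde F_u]\big).\tag{5}$$

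*The rounding terms.* Since $g_u\le1$, we have $\|g_u\|_1\le|\mathcal S||\mathcal A|$. We also have $\|g_u\|_1\le\overline p^{\,t-u}$, because $\|h_u\|_1\le\|g_u\|_1\le\overline p\,\|h_{u+1}\|_1$ and $\|h_t\|_1=1$. By (2),

$$\tilde\alpha_t(z,a)-\pi^{\mathrm{LP}}_t(z,a)=\mu_t(a\,|\,z)\big(\tilde\sigma_t(z)-\sigma^{\mathrm{LP}}_t(z)\big)+\tilde\rho_t(z,a).\tag{6}$$

Substituting (5) and using Observation 1, we obtain for all $a$ that

$$\big|\tilde\alpha_t(z,a)-\pi^{\mathrm{LP}}_t(z,a)-\mu_t(a\,|\,z)\,\tilde M\big|\ \le\ 1+\sum_{u=1}^{t-1}\|g_u\|_1\ \le\ \kappa_t.\tag{7}$$

Since $\mathbb E[\tilde M]=0$, this proves *(i)*.

*The noise.* Order the $tn$ variables $h_u(\tilde s_{ui})\in[0,1]$ lexicographically in $(u,i)$. Let $\mathcal G_{(u,i)}$ be generated by the history up to period $u-1$ together with $\tilde s_{u1},\dots,\tilde s_{u,i-1}$. The states in period $u$ are independent given that history, so $\mathbb E[h_u(\tilde s_{ui})\,|\,\mathcal G_{(u,i)}]=\mathbb E_{u-1}[h_u(\tilde s_{ui})]$. Thus $\tilde M$ is the sum in (4) with $N=tn$, and

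$$\mathbb P\big[|\tilde M|>\sqrt t\,\epsilon n\big]\le2e^{-2\epsilon^2n}\le2/n.$$

Together with (7), this proves *(ii)*. □

**Proof of Theorem 2.** Lemma 1 *(i)* gives

$$\mathbb E[\tilde\theta]-\theta^{\mathrm{LP}}=\sum_{t,j}\big\langle r_{jt},\,\mathbb E[\tilde\alpha_{tj}]-\pi^{\mathrm{LP}}_{tj}\big\rangle\ \ge\ -\sum_{t,j}\kappa_{tj}\,\|r_{jt}\|_1,$$

and the first claim follows from Theorem 1. By Lemma 1 *(ii)* and a union bound over $(t,j,z)$, the event

$$\|\tilde\alpha_{tj}-\pi^{\mathrm{LP}}_{tj}\|_\infty\le\delta_{tj}\qquad\forall t\in\mathcal T,\ \forall j\in\mathcal J\tag{8}$$

has at least the stated probability. On this event, $|\langle f,\tilde\alpha_{tj}-\pi^{\mathrm{LP}}_{tj}\rangle|\le\delta_{tj}\|f\|_1$ for every $f$. Taking $f=r_{jt}$ and $f=c_{tlj}$ yields (3), because $\pi^{\mathrm{LP}}$ earns $\theta^{\mathrm{LP}}\ge\theta^{\mathrm{DP}}$ and meets the resource constraints. □

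**Proof of Corollary 1.** We have $\sum_{s'}\sum_{s,a}p_{jt}(s'\,|\,s,a)=|\mathcal S_j||\mathcal A_j|$, so $\overline p_j\ge|\mathcal A_j|\ge1$. Hence $\sqrt t\le t\le\gamma_{tj}$, while $\kappa_{tj}\le\gamma_{tj}$ by definition. □

**Proof of Theorem 3.** Under the randomized policy, the patients of group $j$ are independent Markov chains with transition matrices $P_{tj}$. By (2), $\tilde\alpha_{tj}(s,a)$ is therefore binomial with $n_j$ trials and mean $\pi^{\mathrm{LP}}_{tj}(s,a)$. Together with Theorem 1, this gives the first claim. By (4), each such count deviates from its mean by more than $\epsilon n_j$ with probability at most $2/n_j$. A union bound over $(t,j,s,a)$ gives (8) with $\delta_{tj}=\epsilon n_j$, and (3) follows as before. □

This completes the proof of the main result. It remains to verify the extension from Section 4.

**Proof of Proposition 1.** Keep the notation of Lemma 1 and fix $\lambda\in\mathbb R$. Set

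$$v_u=1+(e^\lambda-1)h_u,\qquad w_u=1+(e^\lambda-1)g_u,\qquad\tilde W_u=\prod_{i=1}^n v_u(\tilde s_{ui}).$$

Then $|\log w_u|\le|\lambda|$ and $v_u(s)=\sum_a\mu_u(a\,|\,s)\,w_u(s,a)$. We apply Observation 1 and then, as Hoeffding (1963) does for unequal summands, the inequality of arithmetic and geometric means:

$$\mathbb E_u[\tilde W_{u+1}]=\prod_{s,a}w_u(s,a)^{\tilde\alpha_u(s,a)}\le e^{|\lambda||\mathcal S||\mathcal A|}\prod_s\Big(\prod_aw_u(s,a)^{\mu_u(a|s)}\Big)^{\tilde\sigma_u(s)}\le e^{|\lambda||\mathcal S||\mathcal A|}\,\tilde W_u.$$

Let $m=\sigma^{\mathrm{LP}}_t(z)$. We have $\tilde W_t=e^{\lambda\tilde\sigma_t(z)}$ and, by (2), $\mathbb E[\tilde W_1]=(1+(e^\lambda-1)m/n)^n$. Hoeffding's lemma states that $1+(e^\lambda-1)y\le e^{\lambda y+\lambda^2/8}$ for $y\in[0,1]$. Hence

$$\mathbb E\big[e^{\lambda(\tilde\sigma_t(z)-m)}\big]\le\exp\big(|\lambda|(t-1)|\mathcal S||\mathcal A|+n\lambda^2/8\big).$$

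Markov's inequality with $\lambda=\pm4\epsilon$ shows that $|\tilde\sigma_t(z)-m|$ exceeds $(t-1)|\mathcal S||\mathcal A|+\epsilon n$ with probability at most $2e^{-2\epsilon^2n}\le2/n$. Equation (6) and a union bound over $(t,j,z)$ give (8) with the stated tolerances, and (3) follows. □
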